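\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathcal P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{A Counterexample to Uniqueness for Monotone Mean Field Games with Discrete Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that Lasry--Lions monotonicity does not guarantee uniqueness when the initial distribution of a mean field game is discrete.
The game is set on the $d$-dimensional torus, with no final cost and with running cost $m^\theta$, where $(d-1)\theta>2$.
We construct a smooth, uniformly convex Hamiltonian $H(p)$, of polynomial but anisotropic growth, for which every finite sum of Dirac masses is the initial value of a continuum of weak solutions.
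This holds with or without noise.
The solutions have finite cost away from the initial time.
They are limits of the unique Nash equilibria with mollified initial data, which therefore fail to converge as the mollification is removed.
By contrast, if $d\theta<2$, a single Dirac mass determines the density for every smooth, even, uniformly convex Hamiltonian.
\end{abstract}

\maketitle

\section{Introduction}

The theory of mean field games, which goes back to \cite{LL07,HMC06}, has a basic uniqueness principle due to Lasry and Lions: if players are averse to crowds, there is only one equilibrium.
We examine this principle for the system
\begin{equation}\label{eq:mfg}
\begin{cases}
-\partial_t u-\nu\Delta u+H(\nabla u)=m^\theta &\text{in }(0,T)\times\T^d,\\
\partial_t m-\nu\Delta m-\nabla\cdot\big(m\,\nabla H(\nabla u)\big)=0 &\text{in }(0,T)\times\T^d,\\
m(0)=m_0,\qquad u(T)=0.
\end{cases}
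\end{equation}
Here $\T^d=\R^d/\mathbb Z^d$, $m$ is the density of players, $u$ is the cost remaining to one of them, and $\nu\ge0$ measures the noise.
We take $\theta>0$ and $H$ uniformly convex, so that the game is strictly monotone.

When $m_0$ is a sufficiently regular density, existence and uniqueness of weak solutions are known under various growth conditions \cite{CG15,CGPT15,Por15}; see \cite{OPS19} for the planning problem.
Graber and Zimmerman \cite{GZ24} raised the question of singular $m_0$.
They proved existence and uniqueness for finite sums of Dirac masses in a one-dimensional quadratic model that penalizes only the final density, and they asked about more general games with such data.
Cardaliaguet, Munoz, and Porretta \cite{CMP25} treated the running cost $m^\theta$ in the one-dimensional, first-order, quadratic planning problem starting from one Dirac mass.
There $u$ blows up as $t\to0$ when $\theta\ge2$, and in that range they prove uniqueness among solutions that suitably approach the self-similar profile.
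These results all point toward uniqueness, and the familiar examples of multiple equilibria \cite{BF19,Cir19} give up monotonicity.

We show that monotonicity is not enough.
For $(d-1)\theta>2$ we construct one Hamiltonian such that, for all $\nu\ge0$, all $T>0$, and every finitely supported $m_0$,
\begin{enumerate}
\item the unique Nash equilibria starting from the mollifications $m_0*\psi_\varepsilon$ do not converge as $\varepsilon\to0$, and
\item their limit points give a continuum of weak solutions of \eqref{eq:mfg} with different densities.
\end{enumerate}
The linear penalization $\theta=1$ is included when $d\ge4$.
The Hamiltonian satisfies
\begin{equation}\label{eq:growth}
I\le\nabla^2H(p)\le\big(1+2|p|^{r-2}\big)I,
\end{equation}
where $r$ is any prescribed number greater than $2+4/((d-1)\theta-2)$, so it can be nearly quadratic when $(d-1)\theta$ is large.
The precise statement is Theorem \ref{thm:main}.
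We are not aware of an earlier example of this kind.

Two restrictions should be kept in mind.
First, $H$ is not comparable to a single power of $|p|$, and we make no claim about $H(p)=\frac12|p|^2$.
Second, as in \cite{CMP25}, the cost of a solution is allowed to diverge as $t\to0$.
For a single Dirac mass this is unavoidable in a counterexample, and so is the condition $d\theta\ge2$ (Proposition \ref{pr:unique}).
Statement (1), however, concerns only equilibria with smooth initial data and finite cost.

The mechanism is as follows.
We add to $\frac12|p|^2$ a sequence of terms which involve $p_1$ and $p_2$ alternately.
The $n$th term matters at a time scale $t_n$, with $t_n\to0$.
It lets players move very quickly in one coordinate, for a fee proportional to the distance.
A population that reaches this scale while still narrow in the other coordinate is crowded, so it pays the fee and spreads.
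It is then wide in the coordinate that counts at the later scale $t_{n-1}$.
A population that arrives wide has no reason to pay, and so it is narrow at scale $t_{n-1}$.
The two states alternate, and a Dirac mass does not say which of them belongs to even $n$.

Several ingredients are borrowed.
Anisotropic diffusions whose spreading stops in one direction are studied in \cite{AS09}.
Convex functions whose direction of fastest growth switches infinitely often appear, for another purpose, in \cite{CN20}.
Testing with a bounded function of the solution, or of a difference of solutions, is standard for measure data \cite{BG89} and is used for mean field games in \cite{Por15}.
Comparison with a time-dependent translation comes from \cite{PS17,GM18}, local-in-time bounds appear in \cite{LS18}, and our passage to the limit adapts \cite{CGPT15}.
For elliptic equations with measure data, solutions obtained by approximation were recently shown to be unique for a class of strongly monotone operators that are asymptotically homogeneous \cite{DKM26}, a property our $H$ lacks.
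Non-unique Green functions on certain metric spaces are constructed in \cite{BBEZ25}.

\section{Formulation of the equilibrium problem}\label{sec:formulation}

We always assume that
\begin{equation}\label{eq:standing}
H\in C^\infty(\R^d)\text{ is even},\qquad H(0)=0,\qquad \nabla^2H\ge cI\text{ for some }c>0.
\end{equation}
Its Legendre transform $L$ is superlinear and satisfies $0\le L(v)\le|v|^2/2c$.
Moreover $L(v)+H(p)+v\cdot p\ge0$, with equality exactly when $v=-\nabla H(p)$.
We write $q=1+1/\theta$ for the exponent conjugate to $1+\theta$, and $Q_s=(s,T)\times\T^d$.
The space $\PP$ of probability measures on $\T^d$ carries the $1$-Wasserstein distance.

\begin{definition}
A \emph{flow} on $[s,T]$ is a pair $(m,v)$ with $m\in C([s,T];\PP)\cap L^{1+\theta}(Q_s)$ and $mL(v)\in L^1(Q_s)$, such that $\partial_tm-\nu\Delta m+\nabla\cdot(mv)=0$ in distributions.
The cost of a flow $(\tilde m,\tilde v)$ against $m$ is
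\[
J_s(\tilde m,\tilde v;m)=\int_{Q_s}\tilde m\,\big(L(\tilde v)+m^\theta\big).
\]
A flow $(m,v)$ is a \emph{Nash equilibrium} on $[s,T]$ if $J_s(m,v;m)\le J_s(\tilde m,\tilde v;m)$ for every flow with $\tilde m(s)=m(s)$.
\end{definition}

\begin{lemma}[Lasry--Lions]\label{lem:LL}
Two Nash equilibria on $[s,T]$ with the same initial measure have the same density.
\end{lemma}
\begin{proof}
Adding the two defining inequalities gives $\int_{Q_s}(m^\theta-\tilde m^\theta)(m-\tilde m)\le0$.
\end{proof}

For \eqref{eq:mfg} we use the kind of weak solution introduced in \cite{CG15,CGPT15}, localized away from $t=0$.

\begin{definition}\label{def:weak}
A pair $(u,m)$ with $m\in C([0,T];\PP)$ and $m(0)=m_0$ is a \emph{weak solution} of \eqref{eq:mfg} if, with $v=-\nabla H(\nabla u)$,
\begin{enumerate}
\item for every $s\in(0,T)$ we have $u\in L^\infty(s,T;L^q(\T^d))$, $\nabla u\in L^2(Q_s)$, and $H(\nabla u)\in L^1(Q_s)$;
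\item $-\partial_tu-\nu\Delta u+H(\nabla u)\le m^\theta$ in distributions on $(0,\infty)\times\T^d$, where $u$ and $m^\theta$ are extended by zero for $t>T$;
\item $(m,v)$ is a flow on $[s,T]$ for every $s\in(0,T)$;
\item $\int u(t)m(t)=J_t(m,v;m)$ for a.e.\ $t\in(0,T)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cross}
Let $u$ satisfy (1) and (2), with $m^\theta$ replaced by a function $g$ belonging to $L^q(Q_s)$ for all $s>0$.
Then for a.e.\ $t$, every flow $(\tilde m,\tilde v)$ on $[t,T]$ with $\tilde m(t)\in L^{1+\theta}(\T^d)$ satisfies
\[
\int u(t)\tilde m(t)+\int_{Q_t}\tilde m\,\big(L(\tilde v)+H(\nabla u)+\tilde v\cdot\nabla u\big)\le\int_{Q_t}\tilde m\,\big(L(\tilde v)+g\big).
\]
\end{lemma}
\begin{proof}
Mollify $u$ and $g$ in $(t,x)$, using kernels that average over later times only.
The results $u_j,g_j$ are smooth and $u_j(T)=0$.
By Jensen's inequality, $-\partial_tu_j-\nu\Delta u_j+H(\nabla u_j)\le g_j$.
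Testing the equation of $\tilde m$ with $u_j$ gives the claim for $u_j,g_j$.
Along a subsequence that does not depend on the flow, $u_j(t)\to u(t)$ in $L^q$ for a.e.\ $t$, $\nabla u_j\to\nabla u$ a.e., and $g_j\to g$ in each $L^q(Q_t)$.
We conclude by applying Fatou's lemma to the second term.
\end{proof}

Thus a weak solution is a Nash equilibrium on $[t,T]$ for a.e.\ $t$, and by Lemma \ref{lem:LL} its density after such a time is determined by $m(t)$.
Any loss of uniqueness must come from the initial instant.

Let $\psi$ be a smooth probability density supported in $[-1,1]^d$, and let $\psi_\varepsilon$ be the periodization of $\varepsilon^{-d}\psi(\cdot/\varepsilon)$.
Our main result is the following.

\begin{theorem}[Non-uniqueness]\label{thm:main}
Suppose $\sigma:=(d-1)\theta-2>0$, and let $r>2+4/\sigma$.
There is a Hamiltonian $H$ satisfying \eqref{eq:standing} and \eqref{eq:growth} such that the following hold for every $\nu\ge0$, every $T>0$, every $\psi$ as above, and every probability measure $m_0=\sum_{j=1}^Ma_j\delta_{x^j}$.
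\begin{itemize}
\item[(a)] For each $\varepsilon\in(0,1]$ there is a Nash equilibrium on $[0,T]$ starting from $m_0*\psi_\varepsilon$. Its density $m^\varepsilon\in C([0,T];\PP)$ is unique and depends continuously on $\varepsilon$.
\item[(b)] The family $(m^\varepsilon)$ is relatively compact in $C([0,T];\PP)$, and each limit point as $\varepsilon\to0$ is the density of a weak solution of \eqref{eq:mfg}.
\item[(c)] There are $t_*\in(0,T/3]$ and a continuous $\zeta:\T^d\to[0,1]$ such that
\[
\Phi(m)=\frac1{t_*}\int_{t_*}^{2t_*}\!\!\int_{\T^d}\zeta\,m
\]
takes every value in $[\frac14,\frac34]$ on the set of these limit points.
\end{itemize}
\end{theorem}

Some lower bound on $\theta$ is necessary:

\begin{proposition}\label{pr:unique}
Let $d\ge1$, $\theta>0$, $\nu\ge0$, let $H$ satisfy \eqref{eq:standing}, and let $m_0$ be a single Dirac mass.
If some flow on $[0,T]$ starts from $m_0$, then all weak solutions of \eqref{eq:mfg} have the same density.
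This is the case whenever $d\theta<2$.
\end{proposition}

Section \ref{sec:scale} analyzes one scale, and Section \ref{sec:H} assembles the scales into a Hamiltonian.
We prove parts (a) and (b) of Theorem \ref{thm:main} in Section \ref{sec:existence}, part (c) in Section \ref{sec:nonuniqueness}, and Proposition \ref{pr:unique} in Section \ref{sec:uniqueness}.

\section{Structure of the game at a single scale}\label{sec:scale}

Until Section \ref{sec:uniqueness} we assume $\sigma>0$.
Set
\[
\alpha=\frac2{2+d\theta},\qquad \beta=1-2\alpha,\qquad \gamma=\frac2{2+(d-1)\theta}.
\]
Then $0<\alpha<\gamma<\frac12$, $0<\beta<1$, $d\theta\alpha=1+\beta$, and $(d-1)\theta\gamma>1$.
In this section $C$ depends only on $d$, $\theta$, and any parameter shown as a subscript.

\subsection{Smooth games}
By a \emph{smooth game} on $\Omega=\prod_{i}\R/\Lambda_i\mathbb Z$ we mean the system
\begin{equation}\label{eq:smooth}
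\begin{cases}
-\partial_tu-\sum_i\nu_i\partial_i^2u+\sum_ih_i(\partial_iu)=f(m), & u(T)=0,\\
\partial_tm-\sum_i\nu_i\partial_i^2m+\nabla\cdot(mv)=0, & v_i=-h_i'(\partial_iu),
\end{cases}
\end{equation}
with $m(0)$ a smooth probability density.
Here $\nu_i>0$, $f(m)=\min\{m,K\}^\theta$ for some $K>0$, and each $h_i$ is smooth and even, with $h_i(0)=0$ and with $h_i''$ between two positive constants.

It is standard that such a game has a classical solution.
Indeed, $f$ is bounded and the Hamiltonian grows quadratically, so the first equation bounds $u$ and $\nabla u$ in a H\"older space independently of the density inserted in $f$ \cite[Chapter V]{LSU68}.
The second then bounds $m$ in a H\"older space \cite[Chapter III]{LSU68}.
Schauder's theorem gives a fixed point, which is $C^1$ in $t$ and $C^2$ in $x$ by the Schauder estimates.
The maximum principle gives $u\ge0$.

Let $\ell_i$ be the Legendre transform of $h_i$, let $\ell(v)=\sum_i\ell_i(v_i)$, and let $F(a)=\int_0^af$.
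We follow the congestion, the remaining cost, and the distance traveled:
\[
U(t)=\int m(t)f(m(t)),\qquad V(t)=\int u(t)m(t),\qquad S_i(t)=\int_0^t\!\!\int|v_i|\,m .
\]
The equations give $-V'=U+\int m\,\ell(v)$ and $V(T)=0$.
Also $m(t)$ is the law of a diffusion $X(t)$ with drift $v$, whose lift to $\R^d$ satisfies
\begin{equation}\label{eq:moment}
\mathbb E|X_i(t)-X_i(s)|\le S_i(t)-S_i(s)+\sqrt{2\nu_i(t-s)},\qquad s\le t.
\end{equation}
If $\tilde m\ge0$ solves the second equation on $[t,T]$ with any bounded drift $\tilde v$, then testing with $u$ gives
\begin{equation}\label{eq:verify}
\int u(t)\tilde m(t)\le\int_t^T\!\!\int\tilde m\,\big(\ell(\tilde v)+f(m)\big).
\end{equation}

We will mostly use the following strategy in \eqref{eq:verify}.
Fix a bounded function $\mu\ge0$ on $\Omega$ and a Lipschitz curve $b:[0,\infty)\to\prod_i[0,\Lambda_i]$ with $b(0)=0$.
Players distributed as $\mu$ at time $t$ draw $\xi$ uniformly from $[0,1]^d$ and use the velocity $(\xi_ib_i'(s))_i$ at time $t+s$.
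Their density $\mu_s$ at time $t+s$ is the convolution of $\mu$ with the uniform law on $\prod_i[0,b_i(s)]$ and with a heat kernel.
Averaging \eqref{eq:verify} over $\xi$,
\begin{equation}\label{eq:spread}
\int u(t)\mu\le\int_0^{T-t}\Big(\ell(b'(s))\int\mu+\int f(m(t+s))\,\mu_s\Big)\,ds .
\end{equation}
Two elementary inequalities control the last term:
\begin{equation}\label{eq:young}
f(a)\tilde a\le\tfrac12af(a)+2^\theta\tilde af(\tilde a),\qquad \int\mu_sf(\mu_s)\le(1+\theta)\int\mu f(\mu).
\end{equation}
For the first, distinguish whether $\tilde a\le a/2$.
The second follows from $F(a)\le af(a)\le(1+\theta)F(a)$ and the convexity of $F$.
In particular, for a probability density $\mu$,
\begin{equation}\label{eq:spread2}
\int u(t)\mu\le\tfrac12V(t)+\int_0^{T}\Big(\ell(b'(s))+2^\theta\int\mu_sf(\mu_s)\Big)\,ds .
\end{equation}

\subsection{Bounds on the cost and the distance traveled}
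We single out two of the coordinates and call them $y$ and $z$; we use the same letters as indices.
A \emph{unit slab} is a set of the form $\{a\le y<a+1\}\subset\Omega$.

\begin{definition}
Let $\delta\in(0,1)$.
A smooth game is \emph{$\delta$-normalized} if, with $\Lambda=\Lambda_y$,
\begin{itemize}
\item[(N1)] $\Lambda_z\ge1$, $\Lambda_i\ge\Lambda\ge1/\delta$ for $i\ne z$, $K\ge1/\delta$, and $3\le T\le\delta\Lambda^{(d-1)\theta}$;
\item[(N2)] $\nu_i\le1$ and $\nu_i\le\inf h_i''$ for all $i$;
\item[(N3)] $\ell_z(v)\le\frac12v^2+2|v|$, and $\ell_i(v)\le\frac12v^2+|v|/\Lambda$ for $i\ne z$.
\end{itemize}
\end{definition}

These conditions become stronger as $\delta$ decreases.
The term $2|v|$ is the fee mentioned in the introduction.
Let $G(s)=s^{-d\alpha}$ for $s\le1$ and $G(s)=s^{-(d-1)\gamma}$ for $s\ge1$.
Then
\begin{equation}\label{eq:G}
\int_\tau^\infty G^\theta\le C\tau^{-\beta}\qquad\text{for }0<\tau\le1 .
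\end{equation}
Convergence at infinity is where $(d-1)\theta>2$ is needed.

\begin{lemma}\label{lem:spread}
Consider a solution of a $\delta$-normalized game, and let $t\in[0,T]$, $\tau,\kappa\in(0,1]$, and $\lambda\in(0,\infty]$.
Let $\mu$ be a bounded probability density such that $(\mu-\lambda)_+$ has mass at most $5\lambda$ in every unit slab (no condition if $\lambda=\infty$).
Then
\[
\int u(t)\mu\le\frac{V(t)}2+C\Big(\tau\int\mu f(\mu)+\kappa\tau^{-\beta}+\delta\kappa^{-d\theta}+\kappa^{-d\theta}\int_\tau^\infty\min\{\lambda\tau^{-d\alpha},G(s)\}^\theta ds\Big).
\]
\end{lemma}
\begin{proof}
Let $\varrho(s)$ equal $s\tau^{\alpha-1}$ on $[0,\tau]$, $s^\alpha$ on $[\tau,1]$, and $s^\gamma$ on $[1,\infty)$.
In \eqref{eq:spread2} take
\[
b_z=\kappa\min\{\varrho,1\},\qquad b_i=\kappa\min\{\varrho,\Lambda\}\quad(i\ne z).
\]
Since $\alpha,\gamma<\frac12$ we have $\int_0^\infty(\varrho')^2\le C\tau^{-\beta}$.
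The linear terms in (N3) contribute at most $(d+1)\kappa$, so $\int_0^\infty\ell(b')\le C\kappa\tau^{-\beta}$.

For $s\le\tau$ we use the second inequality in \eqref{eq:young}.
For $s\ge\tau$ we use $\int\mu_sf(\mu_s)\le\|\mu_s\|_\infty^\theta$ and bound $\mu_s$ in two ways.
First,
\[
\mu_s\le\prod_ib_i(s)^{-1}\le\kappa^{-d}\max\{G(s),\Lambda^{1-d}\}.
\]
Second, a box with sides $b_i(s)\ge\kappa\tau^\alpha$ is covered by $\lceil b_y(s)\rceil$ unit slabs, so
\[
\mu_s\le\lambda+5\lambda\lceil b_y(s)\rceil\prod_ib_i(s)^{-1}\le11\lambda(\kappa\tau^\alpha)^{-d}.
\]
The claim follows, since $T\Lambda^{-(d-1)\theta}\le\delta$.
\end{proof}

\begin{corollary}\label{cor:bounds}
There is $C_0=C_0(d,\theta)\ge1$ such that every solution of a $\delta$-normalized game satisfies $V(t)\le C_0t^{-\beta}$ for $0<t\le3$.
If moreover $h_i(p)\le p^2$ for $|p|\le P$, where $0<P\le\infty$, then
\[
S_i(t)\le S_i(s)+V(s)/P+C_0t^\alpha\qquad\text{for }0\le s\le t\le3 .
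\]
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:spread} with $\mu=m(t)$, $\kappa=1$, and $\lambda=\infty$.
By \eqref{eq:G}, $V(t)\le C'\tau U(t)+C'\tau^{-\beta}$ for some $C'=C'(d,\theta)\ge3$.
Choosing $\tau=t/C'$ and using $U\le-V'$, we get $(tV)'\le Ct^{-\beta}$.
The first claim follows on integrating from $0$.

For the second, use $p|v_i|\le\ell_i(v_i)+p^2$ with $p=\min\{P,t^{\alpha-1}\}$.
This gives
\[
S_i'(t)\le-V'(t)/P-t^{1-\alpha}V'(t)+t^{\alpha-1}.
\]
Integrating by parts and using $\alpha+\beta=1-\alpha$, we see that the integral of the middle term over $(0,t)$ is at most $\int_0^ts^{-\alpha}V(s)\,ds\le Ct^\alpha$.
\end{proof}

\subsection{A narrow population spreads}
We will measure the width of a population by comparing it with a translate.
Define
\[
B(\tilde a,a)=F(\tilde a)-F(a)-f(a)(\tilde a-a)=\int_{\tilde a}^a\big(f(a)-f(s)\big)\,ds,
\]
so that $0\le B(\tilde a,a)\le(f(a)-f(\tilde a))(a-\tilde a)$.
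Let $\lambda\in(0,1)$.
If $\lambda\le a\le K$ and $\tilde a\le(1-\lambda)a$, then $B(\tilde a,a)\ge\lambda^\theta a\int_{1-\lambda}^1(1-s^\theta)\,ds$.
Hence
\begin{equation}\label{eq:B}
(a-\tilde a)_+\le\lambda a+K^{-\theta}af(a)+C_\lambda B(\tilde a,a)\qquad\text{for all }a\ge\lambda,\ \tilde a\ge0 .
\end{equation}

Call a solution \emph{$M$-confined} if $m(0)$ is supported in at most $M$ cubes of side $2$, and $S_i(3)\le4C_0$ for all $i$.
Let $\Omega_R$ be the union of the concentric cubes of side $2R$.
For an $M$-confined solution of a normalized game, \eqref{eq:moment} and Markov's inequality give
\begin{equation}\label{eq:confined}
\int_{\Omega\setminus\Omega_R}m(t)\le\frac{4d(C_0+1)}R\qquad\text{for }t\le3 .
\end{equation}

\begin{proposition}\label{pr:narrow}
Given $M\ge1$ and $\omega>0$, the following holds for all sufficiently small $\eta>0$, depending only on $d,\theta,M,\omega$.
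Every $M$-confined solution of an $\eta$-normalized game satisfies
\[
\|m(s)-m(s,\cdot+\eta e_z)\|_{L^1}\le\omega\qquad\text{for some }s\in[2,3].
\]
\end{proposition}
\begin{proof}
For $t\ge1$ let $\tilde m(t,x)=m(t,x+\eta\min\{t-1,1\}e_z)$.
Its drift is the corresponding translate of $v-\eta e_z$ for $t<2$, and of $v$ afterwards.
Since $\int F(\tilde m)=\int F(m)$ at each time, \eqref{eq:verify} at $t=1$ gives
\[
\int_1^T\!\!\int B(\tilde m,m)=\int_1^T\!\!\int f(m)(m-\tilde m)\le\int_1^2\!\!\int m\,\big(\ell_z(v_z-\eta)-\ell_z(v_z)\big).
\]
By convexity and (N3), the Lipschitz constant of $\ell_z$ on $[-a,a]$ is at most $\ell_z(2a)/a\le2a+4$.
So the right side is at most $\eta(2S_z(2)+6)\le C\eta$.
Also $\int_2^3U\le V(2)\le C_0$.
Hence there is $s\in[2,3]$ with $\int B(\tilde m(s),m(s))\le C\eta$ and $U(s)\le C$.
We use \eqref{eq:confined} where $m(s)<\lambda$ and \eqref{eq:B} elsewhere:
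\[
\tfrac12\|m(s)-\tilde m(s)\|_{L^1}=\int(m(s)-\tilde m(s))_+\le\frac CR+\lambda M(2R)^d+\lambda+C\eta^\theta+C_\lambda\eta .
\]
Now choose $R$, then $\lambda$, then $\eta$.
\end{proof}

\subsection{A wide population pays little}
The next proposition assumes nothing about the cost at time $s$, which in our application will be enormous.

\begin{proposition}\label{pr:wide}
Given $\omega\in(0,1)$, the following holds for all sufficiently small $\delta>0$, depending only on $d,\theta,\omega$.
If a solution of a $\delta$-normalized game satisfies
\[
\|m(s)-m(s,\cdot+e_y)\|_{L^1}\le\delta\qquad\text{for some }s\le\delta,
\]
then $V(\omega)\le\omega$.
\end{proposition}
\begin{proof}
\emph{Step 1: the translate stays close.}
Let $(\tilde u,\tilde m)(t,x)=(u,m)(t,x+e_y)$, which solves the same equations.
Put $w=u-\tilde u$, $\Gamma=\sum_i\nu_i(\partial_iw)^2$, and $\phi(w)=\tanh(w/4)$, so that $|\phi|\le1$ and $|\phi''|\le\frac12\phi'$.
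With $h(p)=\sum_ih_i(p_i)$, set
\[
\Theta=h(\nabla\tilde u)-h(\nabla u)+\nabla h(\nabla u)\cdot\nabla w,\qquad
\tilde\Theta=h(\nabla u)-h(\nabla\tilde u)-\nabla h(\nabla\tilde u)\cdot\nabla w .
\]
Both are at least $\frac12\Gamma$, by (N2).
The equations give
\begin{align*}
-\frac d{dt}\int\phi(w)(m-\tilde m)
&=\int\phi'(w)\Big(m\Theta+\tilde m\tilde\Theta+\big(f(m)-f(\tilde m)\big)(m-\tilde m)\Big)-\int\phi''(w)\Gamma\,(m-\tilde m)\\
&\ge\int\phi'(w)B(\tilde m,m).
\end{align*}
Since $w(T)=0$, it follows that $\int_s^T\!\int\phi'(w)B(\tilde m,m)\le\delta$.
We may assume $\delta\le\omega/2$.
By Corollary \ref{cor:bounds} there is then a time $t\in[\omega/2,\omega]$ at which
\[
U+V\le C_\omega,\qquad \int\phi'(w)B(\tilde m,m)\le C_\omega\delta .
\]
From now on everything is evaluated at this time.

\emph{Step 2: little mass lies in any slab.}
Lemma \ref{lem:spread}, with $\mu=m(\cdot-e_y)$, $\tau=\kappa=1$, and $\lambda=\infty$, gives $\int\tilde u\,m\le C_\omega$.
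As $u,\tilde u\ge0$, we get $\int|w|\,m\le C_\omega$.
Fix $\lambda\in(0,1)$ and write $m_\lambda=(m-\lambda)_+$, $\tilde m_\lambda=(\tilde m-\lambda)_+$.
Using \eqref{eq:B} on the set $\{|w|\le R\}$,
\[
\int(m_\lambda-\tilde m_\lambda)_+\le\int_{\{m\ge\lambda\}}(m-\tilde m)_+\le\frac{C_\omega}R+\lambda+C_\omega\delta^\theta+\frac{C_\lambda C_\omega\delta}{\phi'(R)} .
\]
With $R=C_\omega/\lambda$, this is at most $4\lambda$ once $\delta$ is small in terms of $\lambda$ and $\omega$.
We also require $2\delta\le\lambda$.

Let $\Sigma_0$ be a unit slab and $\Sigma_j=\Sigma_0+je_y$ for $0\le j<\lfloor\Lambda\rfloor$.
These slabs are disjoint, so $\int_{\Sigma_j}m_\lambda\le1/\lfloor\Lambda\rfloor\le\lambda$ for some $j$.
Therefore
\[
\int_{\Sigma_0}m_\lambda=\int_{\Sigma_j}m_\lambda+\sum_{l<j}\int_{\Sigma_l}(m_\lambda-\tilde m_\lambda)\le5\lambda .
\]

\emph{Step 3: the cost is small.}
By Step 2, Lemma \ref{lem:spread} applies to $\mu=m(t)$ with this $\lambda$, and gives
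\[
V(\omega)\le V(t)\le C_\omega\tau+C\kappa\tau^{-\beta}+C\delta\kappa^{-d\theta}+C\kappa^{-d\theta}\int_\tau^\infty\min\{\lambda\tau^{-d\alpha},G\}^\theta .
\]
For fixed $\tau$ the integral tends to zero with $\lambda$, by \eqref{eq:G} and dominated convergence.
Choosing $\tau$, $\kappa$, $\lambda$, $\delta$ in this order makes the right side at most $\omega$.
\end{proof}

\section{Structure of $H$}\label{sec:H}

\subsection{Choice of the parameters}
Fix a smooth even function $\chi$ with $\chi(0)=0$ and $0\le\chi''\le1$, such that $\chi''=0$ on $[-1,1]$ and $\chi''=1$ outside $[-2,2]$.
Let $i(n)=1$ for odd $n$ and $i(n)=2$ for even $n$.
Our Hamiltonian is
\begin{equation}\label{eq:H}
H(p)=\frac12|p|^2+\sum_{n\ge1}A_nP_n^2\,\chi\big(p_{i(n)}/P_n\big).
\end{equation}

We first choose tolerances, starting from $\eta_1=\frac14$.
Given $\eta_n$, let
\[
\omega_n=\big(\eta_n/(3C_0)\big)^{1/\alpha}\le\eta_n/3 .
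\]
Choose $\delta_n\le\eta_n/(12C_0)$ so that Proposition \ref{pr:wide} holds with $\omega=\omega_n$ and $\delta=\delta_n$.
Then choose $\eta_{n+1}\le\eta_n/2$ so that Proposition \ref{pr:narrow} holds with $M=n$, $\omega=\delta_n$, and $\eta=\eta_{n+1}$.

Next we choose the scales, starting from $A_0=P_0=Z_1=1$.
Suppose $A_{n-1}$, $P_{n-1}$, and $Z_n$ are known.
In terms of a number $P_n$ still to be chosen, define
\begin{gather*}
E_n=P_nZ_n,\qquad W_n=\Big(E_n^2\big(Z_n\sqrt{A_{n-1}}\big)^\theta\Big)^{-1/\sigma},\qquad Y_n=\sqrt{A_{n-1}}\,W_n,\qquad A_n=Z_n^2/W_n^2,\\
t_n=W_n^2/E_n,\qquad \rho_n=\big(Z_nY_nW_n^{d-2}\big)^{-1},\qquad Z_{n+1}=Y_n/\eta_{n+1}.
\end{gather*}
At scale $n$, the numbers $E_n$, $t_n$, $\rho_n$ are units of cost, time, and density, and $Z_n$, $Y_n$, $W_n$ are units of length.
The formula for $W_n$ says that $t_n\rho_n^\theta=E_n$.

As $P_n\to\infty$, we have $E_n\to\infty$ and $t_n,Z_{n+1}\to0$.
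Moreover $A_n$ is a constant multiple of $P_n^{4/\sigma}$, and $Y_n^{(d-1)\theta}/t_n$ is a constant multiple of $1/P_n$.
Since $4/\sigma<r-2$, we can fix $P_n$ so large that
\begin{equation}\label{eq:choice}
\begin{gathered}
P_n\ge2P_{n-1},\qquad 2A_{n-1}\le A_n\le P_n^{r-2},\qquad E_n\ge n+2P_{n-1},\\
Z_{n+1}\le\delta_nZ_n,\qquad nY_n^{(d-1)\theta}\le\delta_nt_n,\\
\text{and, if }n\ge2,\qquad 3t_n\le\delta_{n-1}t_{n-1},\qquad P_n\ge nW_{n-1}^{-1-d\theta}.
\end{gathered}
\end{equation}
This completes the definition of $H$, which depends only on $d,\theta,r$.
Note that $W_n\le Y_n\le Z_n\le1$, that $W_n$, $Z_n$, $t_n$ decrease to $0$, and that $\sum_{j=0}^nA_j\le2A_n$.
The $n$th term of \eqref{eq:H} vanishes for $|p|\le P_n$, so $H$ is smooth.
It satisfies \eqref{eq:growth} because $\sum_{n\ge1,\,P_n\le|p|}A_n\le2|p|^{r-2}$.

\subsection{Rescaling}
Fix $\nu$, $T$, $\psi$, and $m_0$ as in Theorem \ref{thm:main}.
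Fix an integer $n_0\ge\max\{2,M,T,\nu+1\}$ with $3t_{n_0}\le T$.
Let $H^k=\sum_ih_i(p_i)$ be \eqref{eq:H} with the sum restricted to $n\le k$.
The \emph{$(\varepsilon,k)$-game} is the smooth game on $\T^d$ with Hamiltonian $H^k$ and
\[
m(0)=m_0*\psi_\varepsilon,\qquad \nu_i=\nu+1/k,\qquad K=k+\max_{n\le k}\rho_n/\delta_n .
\]
We fix one classical solution of each of these games.
Taking $b=0$ in \eqref{eq:spread2}, we get
\begin{equation}\label{eq:V0}
V(0)\le2^{1+\theta}T\|m(0)\|_\infty^\theta\le C_{\psi,T}\,\varepsilon^{-d\theta}.
\end{equation}

At scale $n$ the distinguished indices are $z=i(n)$ and $y=i(n+1)$.
Let $D_n$ be the diagonal matrix with entries $D_{n,z}=Z_n$, $D_{n,y}=Y_n$, and $D_{n,i}=W_n$ for $i\ge3$.
The \emph{$n$th rescaling} of a solution is
\[
\hat u(t,x)=E_n^{-1}u(t_nt,D_nx),\qquad \hat m(t,x)=\rho_n^{-1}m(t_nt,D_nx).
\]
It preserves $L^1$ distances between densities, and $\hat V(t)=V(t_nt)/E_n$, $\hat S_i(t)=S_i(t_nt)/D_{n,i}$.

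\begin{lemma}\label{lem:rescale}
Let $n_0\le n\le k$ and $0<\varepsilon\le1$.
The $n$th rescaling of the solution of the $(\varepsilon,k)$-game solves a $\delta_n$-normalized game.
Moreover, for $0\le s\le t\le3t_n$ and all $i$,
\begin{equation}\label{eq:D}
S_i(t)\le S_i(s)+V(s)/P_{n+1}+C_0D_{n,i}(t/t_n)^\alpha,
\end{equation}
where the term $V(s)/P_{n+1}$ may be omitted if $n=k$ or $i\ge3$.
Finally,
\begin{equation}\label{eq:VS}
V(t_n)\le C_0E_n,\qquad S_i(t_n)\le3C_0Z_n,\qquad S_i(t)\le4C_0Z_{n+1}+C_0D_{n,i}(t/t_n)^\alpha .
\end{equation}
\end{lemma}
\begin{proof}
We have $D_{n,i}^2=c_iE_nt_n$, where $c_z=A_n$, $c_y=A_{n-1}$, and $c_i=1$ otherwise.
Since $t_n\rho_n^\theta=E_n$, the rescaled pair solves a smooth game with sides $1/D_{n,i}$, horizon $T/t_n$, cutoff $K/\rho_n$, and
\[
\hat\nu_i=\frac{\nu+1/k}{c_iE_n},\qquad \hat h_i(p)=\frac{t_n}{E_n}h_i\Big(\frac{E_np}{D_{n,i}}\Big),\qquad \hat\ell_i(v)=\frac{t_n}{E_n}\ell_i\Big(\frac{D_{n,i}v}{t_n}\Big).
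\]
Condition (N1) follows from \eqref{eq:choice}, because $\Lambda=1/Y_n$, $Y_n\le Z_{n+1}\le\delta_n$, and $3t_n\le T\le n$.
Condition (N2) holds because $\hat\nu_i\le1/c_i\le\hat h_i''$.

For (N3), the bound $h_z(p)\ge\frac12A_n(|p|-2P_n)_+^2$ gives $\ell_z(v)\le v^2/(2A_n)+2P_n|v|$, that is, $\hat\ell_z(v)\le\frac12v^2+2|v|$.
Since $y=i(n-1)$, the same argument gives
\[
\hat\ell_y(v)\le\tfrac12v^2+2P_{n-1}Y_n|v|/E_n\le\tfrac12v^2+|v|/\Lambda .
\]
For $i\ge3$ we have $\hat\ell_i(v)=\frac12v^2$.

Next, $h_i(p)\le c_ip^2$ for $|p|\le P_{n+1}$, and for all $p$ if $n=k$ or $i\ge3$.
So $\hat h_i(p)\le p^2$ for $|p|\le P_{n+1}D_{n,i}/E_n$, respectively for all $p$.
Corollary \ref{cor:bounds} now gives \eqref{eq:D} and $V(t_n)\le C_0E_n$.

The last two bounds in \eqref{eq:VS} follow by downward induction on $n$.
For $n=k$, take $s=0$ in \eqref{eq:D}.
For $n<k$, the induction hypothesis gives $S_i(t_{n+1})+V(t_{n+1})/P_{n+1}\le4C_0Z_{n+1}$.
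The third bound then follows from monotonicity of $S_i$ if $t\le t_{n+1}$, and from \eqref{eq:D} with $s=t_{n+1}$ otherwise.
It implies the second, since $Z_{n+1}\le Z_n/2$.
\end{proof}

\section{Proving Existence of Limits}\label{sec:existence}

\begin{lemma}\label{lem:limit}
Let $k_j\to\infty$, let $\varepsilon_j\in(0,1]$ converge to $\varepsilon\in[0,1]$, and let $(u_j,m_j)$ solve the $(\varepsilon_j,k_j)$-game.
Then a subsequence of $m_j$ converges in $C([0,T];\PP)$ to some $m$.
If $\varepsilon=0$, then $m$ is the density of a weak solution of \eqref{eq:mfg}.
If $\varepsilon>0$, it is the density of a Nash equilibrium on $[0,T]$ starting from $m_0*\psi_\varepsilon$.
\end{lemma}
\begin{proof}
We write $v_j,U_j,V_j,K_j$ for the quantities attached to the $j$th game, and pass to subsequences freely.
Since $\frac12|p|^2\le H^k\le H$, the Lagrangians of these games satisfy $L\le\ell\le\frac12|v|^2$.
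By \eqref{eq:VS}, $\sup_jV_j(s)<\infty$ for each $s>0$.
If $\varepsilon>0$ this is also true for $s=0$, by \eqref{eq:V0}.
Below, $s$ is any such time, and $C_s$ does not depend on $j$.

\emph{Step 1: compactness of the curves.}
Fix $n\ge n_0$ and let $k_j\ge n$.
Then $S_i(t_n)\le3C_0Z_n$.
For $t_n\le t\le t'$ and any $p>0$, the inequality $p|v_i|\le L(v)+H(pe_i)$ gives
\[
S_i(t')-S_i(t)\le\big(C_0E_n+(t'-t)H(pe_i)\big)/p .
\]
Since $Z_n\to0$, it follows from \eqref{eq:moment} that the curves $m_j$ are equicontinuous on $[0,T]$.
So $m_j\to m$ in $C([0,T];\PP)$, and $m$ has the stated initial value.

\emph{Step 2: the flow.}
Let $\bar m_j=\min\{m_j,K_j\}$ and $g_j=\bar m_j^\theta$.
Then
\[
m_jg_j\ge\bar m_j^{1+\theta}=\frac{\bar m_j^{1+\theta}}{1+\theta}+\frac{g_j^q}q,\qquad \|m_j-\bar m_j\|_{L^1(Q_s)}\le C_sK_j^{-\theta}\to0 .
\]
Hence $\bar m_j\rightharpoonup m$ in $L^{1+\theta}(Q_s)$, $m_j\rightharpoonup m$ in $L^1(Q_s)$, and $g_j\rightharpoonup g\ge0$ in $L^q(Q_s)$.
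The momenta $m_jv_j$ are equi-integrable on $Q_s$, because the $m_j$ are and $L$ is superlinear.
The action is convex and lower semicontinuous as a function of density and momentum.
Therefore the weak limit of $m_jv_j$ has the form $mv$, the pair $(m,v)$ is a flow on $[s,T]$, and
\begin{equation}\label{eq:lsc}
\liminf_jV_j(s)\ge\int_{Q_s}\Big(mL(v)+\frac{m^{1+\theta}}{1+\theta}+\frac{g^q}q\Big).
\end{equation}

\emph{Step 3: the value function.}
Since $u_j\ge0$ and $H^k\ge0$, comparison with the heat equation gives $\|u_j(t)\|_{L^q}\le\int_t^T\|g_j\|_{L^q}$.
Integrating the equation gives
\[
\frac12\int_{Q_s}|\nabla u_j|^2\le\int_{Q_s}H^{k_j}(\nabla u_j)\le\int_{Q_s}g_j\le C_s .
\]
Thus $\partial_tu_j$ is bounded in $L^1(s,T;W^{-1,1})$.
By the Aubin--Lions--Simon lemma \cite[Corollary 4]{Sim87}, $u_j\to u$ in $L^1(Q_s)$ and a.e., and $\nabla u_j\rightharpoonup\nabla u$ in $L^2(Q_s)$.
The equation of $u_j$ remains true when $u_j$ and $g_j$ are extended by zero past $T$.
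In it we bound $H^{k_j}$ below by a fixed $H^k$, use weak lower semicontinuity, and then let $k\to\infty$.
This shows that $u$ satisfies (1) and (2) of Definition \ref{def:weak}, with $g$ in place of $m^\theta$.

\emph{Step 4: the product $u_jm_j$.}
Let $\mathcal O\subset Q_s$ be measurable, with time sections $\mathcal O_t$, and let $\tau\in(0,1]$.
Apply \eqref{eq:spread} with $\mu=m_j(t)1_{\mathcal O_t}$, letting each $b_i$ grow linearly to $1$ in time $\tau$ and then stay there.
After time $\tau$ these players are uniformly distributed, and before it we use \eqref{eq:young}.
This gives
\[
\int_{\mathcal O_t}u_jm_j\le\Big(\frac d{2\tau}+\int_{Q_s}g_j\Big)\int_{\mathcal O_t}m_j+C\tau U_j(t)+\int_t^{\min\{t+\tau,T\}}U_j .
\]
Integrating in $t$, we find $\int_{\mathcal O}u_jm_j\le C_s\tau+C_s\tau^{-1}\int_{\mathcal O}m_j$.
So $u_jm_j$ is equi-integrable on $Q_s$, and Egorov's theorem yields $u_jm_j\rightharpoonup um$ in $L^1(Q_s)$.
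In particular $V_j\rightharpoonup\int um\,dx$ in $L^1(s,T)$.
By Fatou's lemma, $\int u(t)m(t)\ge\liminf_jV_j(t)$ for a.e.\ $t$.

\emph{Step 5: identification.}
Combine the last inequality with \eqref{eq:lsc} and with Lemma \ref{lem:cross} applied to $(m,v)$.
For a.e.\ $t$ we obtain
\[
\int_{Q_t}m\,\big(L(v)+H(\nabla u)+v\cdot\nabla u\big)+\int_{Q_t}\Big(\frac{m^{1+\theta}}{1+\theta}+\frac{g^q}q-gm\Big)\le0 .
\]
Both integrands are non-negative.
Hence $v=-\nabla H(\nabla u)$ a.e.\ on $\{m>0\}$, $g=m^\theta$ a.e., and all the inequalities we combined are equalities.
This gives (2), (3), and (4) of Definition \ref{def:weak}, and settles the case $\varepsilon=0$.

\emph{Step 6: the case $\varepsilon>0$.}
Let $(\tilde m,\tilde v)$ be a flow on $[0,T]$ with $\tilde m(0)=m(0)$, and let $\varphi$ be a smooth even probability density on $\T^d$.
By Step 3 with $s=0$, the functions $\bar u_j=\varphi*u_j$ are bounded in $C^2(\T^d)$, uniformly in $t$ and $j$.
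So $H^{k_j}(\nabla\bar u_j)=H(\nabla\bar u_j)$ for large $j$, and Jensen's inequality gives
\[
-\partial_t\bar u_j-\nu\Delta\bar u_j+H(\nabla\bar u_j)\le\varphi*g_j+o(1)
\]
uniformly as $j\to\infty$.
Testing the equation of $\tilde m$ with $\bar u_j$, we get
\[
V_j(0)\le\|u_j(0)\|_{L^1}\|m_j(0)-\varphi*m(0)\|_\infty+\int_{Q_0}\tilde m\,\big(L(\tilde v)+\varphi*g_j\big)+o(1).
\]
Here $m_j(0)\to m(0)$ uniformly and $m(0)$ is smooth.
Letting $j\to\infty$ and then $\varphi\to\delta_0$, and using \eqref{eq:lsc} with $s=0$, we conclude that $J_0(m,v;m)\le J_0(\tilde m,\tilde v;m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (b)]
Lemmas \ref{lem:limit} and \ref{lem:LL} show that $m^\varepsilon$ exists and is unique.
They also show that the density $m^{\varepsilon,k}$ of the $(\varepsilon,k)$-game converges to $m^\varepsilon$ as $k\to\infty$.
Given any sequence $\varepsilon_j\to\varepsilon\in[0,1]$, choose $k_j\ge j$ such that $m^{\varepsilon_j,k_j}$ is within $1/j$ of $m^{\varepsilon_j}$.
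By Lemma \ref{lem:limit}, a subsequence of $m^{\varepsilon_j}$ converges.
The limit is $m^\varepsilon$ if $\varepsilon>0$, and is the density of a weak solution if $\varepsilon=0$.
\end{proof}

\section{Proving Non-Uniqueness}\label{sec:nonuniqueness}

We can now name the two states described in the introduction.

\begin{definition}
Let $y=i(n+1)$.
The solution of the $(\varepsilon,k)$-game is
\begin{itemize}
\item \emph{narrow at scale $n$} if $S_y(s)+V(s)/P_{n+1}\le Y_n$ for some $s\le t_n$;
\item \emph{wide at scale $n$} if $\|m(s)-m(s,\cdot+Y_ne_y)\|_{L^1}\le\delta_n$ for some $s\le\delta_nt_n$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:alternate}
Let $n_0<n\le k$ and $\varepsilon\le W_n$.
\begin{itemize}
\item[(i)] If the solution is narrow at scale $n$, then its $n$th rescaling is $M$-confined, and it is wide at scale $n-1$.
\item[(ii)] If it is wide at scale $n$, then $V(\omega_nt_n)\le\omega_nE_n$, and it is narrow at scale $n-1$.
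\end{itemize}
\end{lemma}
\begin{proof}
Let $z=i(n)$ and $y=i(n+1)$.
Observe that $z$ plays the role of $y$ at scale $n-1$, and that $\eta_nZ_n=Y_{n-1}$.

(i) Since $3^\alpha\le2$, inequality \eqref{eq:D} gives $S_y(3t_n)\le(1+2C_0)Y_n$, and $S_i(3t_n)\le2C_0W_n$ for $i\ge3$.
By \eqref{eq:VS}, $S_z(3t_n)\le4C_0Z_n$.
Also $\varepsilon\le D_{n,i}$ for all $i$.
So the $n$th rescaling is $M$-confined.
Its game is $\eta_n$-normalized, because $\delta_n\le\eta_n$.
Since $M\le n-1$, Proposition \ref{pr:narrow} and the choice of $\eta_n$ give a time $s\le3t_n\le\delta_{n-1}t_{n-1}$ with
\[
\|m(s)-m(s,\cdot+\eta_nZ_ne_z)\|_{L^1}\le\delta_{n-1}.
\]

(ii) Let $s=\omega_nt_n$.
Proposition \ref{pr:wide}, applied to the $n$th rescaling, gives $V(s)\le\omega_nE_n$.
By \eqref{eq:VS} and \eqref{eq:choice},
\[
S_z(s)+V(s)/P_n\le\big(4C_0\delta_n+C_0\omega_n^\alpha+\omega_n\big)Z_n\le\eta_nZ_n .\qedhere
\]
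\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Let $R=16d(C_0+1)$.
Fix $n>n_0$ so large that $\lambda=\omega_n^{1/(1+\theta)}$ satisfies $(M(4R)^d+1)\lambda\le\frac14$.
On the $n$th rescaled torus, center the cubes defining $\Omega_R$ at the atoms of $m_0$, and choose a continuous $\hat\zeta$ with $1_{\Omega_R}\le\hat\zeta\le1_{\Omega_{2R}}$.
Put $t_*=t_n$ and $\zeta(x)=\hat\zeta(D_n^{-1}x)$, so that $\Phi(m)=\int_1^2\!\int\hat\zeta\,\hat m$.

This functional separates the two states.
Let $k\ge n$ and $\varepsilon\le W_n$.
If the solution of the $(\varepsilon,k)$-game is narrow at scale $n$, then $\Phi(m^{\varepsilon,k})\ge\frac34$ by Lemma \ref{lem:alternate}(i) and \eqref{eq:confined}.
If it is wide, then $\hat V(1)\le\omega_n$ by Lemma \ref{lem:alternate}(ii).
Splitting according to whether $\hat m<\lambda$, we then get
\[
\Phi(m^{\varepsilon,k})\le\lambda M(4R)^d+\lambda^{-\theta}\hat V(1)\le\tfrac14 .
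\]

Now take $\varepsilon=W_N$ with $n<N\le k$.
By \eqref{eq:V0} and the last condition in \eqref{eq:choice},
\[
V(0)/P_{N+1}\le C_{\psi,T}W_N/(N+1)\le Y_N
\]
for all large $N$, independently of $k$.
So the solution is narrow at scale $N$.
By Lemma \ref{lem:alternate} it is wide at scale $N-1$, narrow at scale $N-2$, and so on down to scale $n$.
Letting $k\to\infty$, we find for all large $N$ that
\[
\Phi(m^{W_N})\ge\tfrac34\quad\text{if $N-n$ is even},\qquad \Phi(m^{W_N})\le\tfrac14\quad\text{if $N-n$ is odd}.
\]
Let $c\in[\frac14,\frac34]$.
By part (a) and the intermediate value theorem, there are $\varepsilon_N\in[W_{N+1},W_N]$ with $\Phi(m^{\varepsilon_N})=c$.
By part (b) this sequence has a limit point $m$, and $\Phi(m)=c$.
\end{proof}

\section{Proving Uniqueness at Finite Cost}\label{sec:uniqueness}

\begin{proof}[Proof of Proposition \ref{pr:unique}]
We may assume $m_0=\delta_0$.
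Let $(u,m)$ be a weak solution, and let $(\tilde m,\tilde v)$ be any flow on $[0,T]$ starting from $\delta_0$.
For $t>0$, the density $\mu^t(s)=m(t)*\tilde m(s-t)$ and the momentum $m(t)*(\tilde m\tilde v)(s-t)$ define a flow on $[t,T]$ starting from $m(t)$.
By Jensen's inequality, convolution increases neither the action nor the $L^{1+\theta}$ norm.
Since $(m,v)$ is a Nash equilibrium on $[t,T]$ for a.e.\ $t$,
\[
J_t(m,v;m)\le\int_{Q_0}\tilde mL(\tilde v)+\int_{Q_t}m^\theta\mu^t .
\]
The last term is at most $J_t(m,v;m)^{1/q}\|\tilde m\|_{L^{1+\theta}(Q_0)}$.
Hence $J_t(m,v;m)$ stays bounded as $t\to0$, and $(m,v)$ is a flow on $[0,T]$.
As $t\to0$ we have $m(t)\to\delta_0$, so $\mu^t1_{Q_t}\to\tilde m$ in $L^{1+\theta}(Q_0)$.
In the limit, $J_0(m,v;m)\le J_0(\tilde m,\tilde v;m)$.
Thus $(m,v)$ is a Nash equilibrium on $[0,T]$, and Lemma \ref{lem:LL} applies.

Finally, suppose $d\theta<2$, so that $\alpha=2/(2+d\theta)>\frac12$.
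Let $\xi$ be uniform on $[0,1]^d$ and let $\mathsf B$ be an independent Brownian motion.
The law of $s^\alpha\xi+\sqrt{2\nu}\,\mathsf B_s$ has density at most $C_Ts^{-d\alpha}$ and drift at most $Cs^{\alpha-1}$.
Since $d\theta\alpha=2-2\alpha<1$, it is a flow on $[0,T]$.
\end{proof}

It follows that the solutions in Theorem \ref{thm:main} that start from a single Dirac mass have infinite total cost, as does every other way of leaving that mass.

\section{Conclusion}

We have constructed a strictly monotone, translation invariant mean field game in which discrete initial data do not determine the evolution.
Neither adding noise nor mollifying the data selects a solution.
A uniqueness theory for singular initial measures must therefore use more about the Hamiltonian than smoothness, uniform convexity, and polynomial growth, or else restrict the growth of the coupling.
Our results leave undecided the range $2/d\le\theta\le2/(d-1)$.
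They also leave open whether a counterexample can have a Hamiltonian with bounded Hessian.

\begin{thebibliography}{CGPT15}

\bibitem[AS09]{AS09} S.~Antontsev and S.~Shmarev. Localization of solutions of anisotropic parabolic equations. \emph{Nonlinear Anal.}, 71:e725--e737, 2009.

\bibitem[BBEZ25]{BBEZ25} A.~Bj\"orn, J.~Bj\"orn, S.~Eriksson-Bique, and X.~Zhou. Uniqueness and nonuniqueness of $p$-harmonic Green functions on weighted $\mathbf R^n$ and metric spaces. arXiv:2505.19074, 2025.

\bibitem[BF19]{BF19} M.~Bardi and M.~Fischer. On non-uniqueness and uniqueness of solutions in finite-horizon mean field games. \emph{ESAIM Control Optim. Calc. Var.}, 25:44, 2019.

\bibitem[BG89]{BG89} L.~Boccardo and T.~Gallou\"et. Non-linear elliptic and parabolic equations involving measure data. \emph{J. Funct. Anal.}, 87:149--169, 1989.

\bibitem[CG15]{CG15} P.~Cardaliaguet and P.~J. Graber. Mean field games systems of first order. \emph{ESAIM Control Optim. Calc. Var.}, 21:690--722, 2015.

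\bibitem[CGPT15]{CGPT15} P.~Cardaliaguet, P.~J. Graber, A.~Porretta, and D.~Tonon. Second order mean field games with degenerate diffusion and local coupling. \emph{NoDEA Nonlinear Differential Equations Appl.}, 22:1287--1317, 2015.

\bibitem[Cir19]{Cir19} M.~Cirant. On the existence of oscillating solutions in non-monotone mean-field games. \emph{J. Differential Equations}, 266:8067--8093, 2019.

\bibitem[CMP25]{CMP25} P.~Cardaliaguet, S.~Munoz, and A.~Porretta. Transporting a Dirac mass in a mean field planning problem. arXiv:2506.16041, 2025.

\bibitem[CN20]{CN20} I.~Chlebicka and P.~Nayar. Essentially fully anisotropic Orlicz functions and uniqueness to measure data problem. arXiv:2008.02227, 2020.

\bibitem[DKM26]{DKM26} C.~De~Filippis, T.~Kuusi, and G.~Mingione. SOLA are unique. arXiv:2612.27173, 2026.

\bibitem[GM18]{GM18} P.~J. Graber and A.~R. M\'esz\'aros. Sobolev regularity for first order mean field games. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 35:1557--1576, 2018.

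\bibitem[GZ24]{GZ24} P.~J. Graber and B.~Zimmerman. A model problem for first order mean field games with discrete initial data. arXiv:2405.01424, 2024.

\bibitem[HMC06]{HMC06} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--251, 2006.

\bibitem[LL07]{LL07} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem[LS18]{LS18} H.~Lavenant and F.~Santambrogio. Optimal density evolution with congestion: $L^\infty$ bounds via flow interchange techniques and applications to variational mean field games. \emph{Comm. Partial Differential Equations}, 43:1761--1802, 2018.

\bibitem[LSU68]{LSU68} O.~A. Lady\v{z}enskaja, V.~A. Solonnikov, and N.~N. Ural'ceva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

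\bibitem[OPS19]{OPS19} C.~Orrieri, A.~Porretta, and G.~Savar\'e. A variational approach to the mean field planning problem. \emph{J. Funct. Anal.}, 277:1868--1957, 2019.

\bibitem[Por15]{Por15} A.~Porretta. Weak solutions to Fokker--Planck equations and mean field games. \emph{Arch. Ration. Mech. Anal.}, 216:1--62, 2015.

\bibitem[PS17]{PS17} A.~Prosinski and F.~Santambrogio. Global-in-time regularity via duality for congestion-penalized mean field games. \emph{Stochastics}, 89:923--942, 2017.

\bibitem[Sim87]{Sim87} J.~Simon. Compact sets in the space $L^p(0,T;B)$. \emph{Ann. Mat. Pura Appl.}, 146:65--96, 1987.

\end{thebibliography}

\end{document}
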